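# Four visits versus three: polynomial-time estimation and statistical query bounds for longitudinal single-index quantile models with exchangeable covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Efficiency theory for longitudinal single-index quantile models starts from a point near the true index. We ask how many visits per subject are needed to find such a point when the link is not monotone and the number $p$ of covariates is comparable to the number $n$ of subjects. Only one conditional quantile is modeled. A subject's covariates are independent draws from an unknown subject-specific law, under moment and density bounds. Responses within a subject are nonnegatively dependent, and for a fixed fraction of subjects the index stays with high probability in an interval where the link is steep. Under these conditions, four visits allow the minimax rate $p/n+n^{-2d/(2d+1)}$, for the index and a $d$ times differentiable link jointly, to be attained in $O(np^2+p^3)$ operations. With three visits, no fixed power of $p$ suffices for statistical query algorithms: for every $k$ there are models, with constants depending on $k$, in which polynomially many queries at sample size $p^k$ fail. The same lower bound holds for any fixed number of visits when the queries are additive in the responses, as generalized estimating equations are.

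**Keywords** Longitudinal data · Minimax rate · Quantile regression · Single-index models · Statistical queries

## 1 Introduction

A single-index quantile model describes a conditional quantile by $g(x^T\beta)$, with both the link $g$ and the index $\beta\in\mathbb R^p$ unknown. For longitudinal data it is usually fitted by the generalized estimating equations (GEE) of Liang and Zeger (1986). Zhao et al. (2017) weighted the quantile scores by a working correlation. Lv and Guo (2019) replaced the working correlation by a modified Cholesky model, fitted to products of quantile scores within a subject, and obtained a smaller asymptotic variance than working independence gives.

The results of Lv and Guo (2019) concern fixed $p$ and solutions within $O(n^{-1/2})$ of the truth. Their algorithm starts from the estimator of Ma and He (2016), which itself solves a nonconvex problem. When $p$ is large, finding the starting point is the main difficulty. For independent Gaussian covariates, Damian et al. (2024) showed that statistical query algorithms need order $p^{k^*/2}$ observations, where $k^*$ can be arbitrarily large even for smooth links. Exhaustive search needs only order $p$.

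This barrier can be avoided by querying the response at chosen points (Diakonikolas et al. 2024), by shifting the design at random (Cornacchia et al. 2025), or by observing a random walk on the hypercube (Bshouty et al. 2005; Cornacchia et al. 2026). Each of these results uses the exact Gaussian or Boolean form of the design. In a longitudinal study the covariate law is unknown and differs between subjects. Moreover, a quantile model leaves the rest of the response distribution free to depend on all $p$ covariates.

In this paper we determine how many visits are needed to remove the barrier in such a setting. We assume that a subject's covariates are conditionally independent draws from that subject's own law, under moment and density bounds, and that the responses are nonnegatively dependent. We also assume that a fixed fraction of subjects keep their index, with high probability, inside one steep stretch of the link. We prove three results.

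1. With four visits, a polynomial-time estimator attains the minimax rate for $(\beta,g)$. It therefore needs only order $p$ subjects.
2. With three visits, statistical query algorithms can need an arbitrarily large power of $p$. This happens even when every subject's covariate density is within a constant factor of a Gaussian density. The obstacle is computational, since exhaustive search attains the minimax rate from one visit.
3. For any fixed number of visits, the same lower bound holds for queries that are additive in the responses. The products of scores, which Lv and Guo (2019) use to estimate a nuisance covariance, are what locates the index in our procedure.

Several ingredients come from earlier work. Outer products of local slopes appear in Xia et al. (2002) and Diakonikolas et al. (2024), and Kong et al. (2020) multiply estimates from the two halves of a small group. Conditioning on thin slabs under bounds on two-dimensional densities is used by Diakonikolas et al. (2021). Our progress argument is that of the perceptron (Novikoff 1962). The lower bounds use the hidden-direction method of Diakonikolas et al. (2017), with two quadrature rules as in Bubeck et al. (2019). A related distinction between groups of three and four arises in the identifiability of mixtures (Vandermeulen and Scott 2019). The new steps are Lemma 1, which extracts a signal from a single quantile restriction without knowledge of the design, and the three-visit construction behind Theorem 3.

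Section 2 presents the estimator and its risk. Section 3 gives the lower bound for three visits. Section 4 treats estimating equations and shows that the two structural assumptions cannot be dropped. The conditions and proofs are collected in the Appendix.

## 2 Estimation procedure with four visits

We observe $n$ independent and identically distributed subjects with $m$ visits each, and
$$
Y_{ij}=g(X_{ij}^T\beta)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,\qquad \|\beta\|=1 .
$$
Given an unobserved law $P_i$, the covariates $X_{i1},\dots,X_{im}$ are independent draws from $P_i$. The error $\varepsilon_{ij}$ has conditional $\tau$th quantile zero. Its distribution may depend on all of $X_{ij}$ and need not have any moments.

Let $\mathcal P(L,\lambda)$ be the class of models satisfying conditions (C1)–(C4) of the Appendix. In brief, they are as follows.

- (C1) gives moment and density bounds for the covariates.
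- (C2) requires $g$ to lie in the class $\mathcal G$ of functions with $d\ge2$ bounded derivatives, and bounds the error density.
- (C3) requires the covariance of two quantile scores of a subject to be a nonnegative definite kernel in the covariates.
- (C4) requires that, for a fraction $\lambda$ of subjects, $P_i$ is nondegenerate and $X_{ij}^T\beta$ lies with high probability in an interval where $|g'|\ge1/L$.

Neither these subjects nor their intervals are known. Write $\psi_\tau(u)=I(u<0)-\tau$ and $\rho_\tau(u)=-u\psi_\tau(u)$.

### 2.1 Products of quantile scores within a subject

The true quantile is unknown, so we evaluate two scores at a common threshold and integrate over the threshold:
$$
\kappa_i=\int_{-L-1}^{L+1}\psi_\tau(Y_{i1}-s)\,\psi_\tau(Y_{i2}-s)\,ds .
$$
For a trial unit vector $b$, partition $\mathbb R^p$ into the slabs $\{x:r\delta\le b^Tx<(r+1)\delta\}$, $r\in\mathbb Z$. Let $I_i(b)$ indicate that $X_{i1},\dots,X_{i4}$ lie in the same slab. Define
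$$
M(b)=E\left[\kappa_i\,I_i(b)\,\mathrm{sym}\{(X_{i1}-X_{i3})(X_{i2}-X_{i4})^T\}\right],
\tag{1}
$$
where $\mathrm{sym}(H)=(H+H^T)/2$. Let $\hat M(b)$ be the corresponding average over a group of subjects.

Visits 3 and 4 center visits 1 and 2 within the subject and the slab. As a result, $M(b)$ dominates an average of outer products of within-subject covariances; see (5). Subjects on rising and falling parts of the link do not cancel. Restricting to a slab holds $b^Tx$ nearly fixed, so the remaining signal lies in the part of $\beta$ that $b$ misses.

### 2.2 Local estimating functions for $\beta$ and $g$

Let $(b_0,h_0)$ be a pilot estimate. Divide $[-2L,2L]$ into $J=\lceil n^{1/(2d+1)}\rceil$ equal intervals. Let $B(u)$ be the orthonormal Legendre basis of the piecewise polynomials of degree less than $d$, set to zero outside $[-2L,2L]$. Then $\|B(u)\|^2\le d^2J/(4L)$.

Let $\Theta$ be the convex set of pairs $(b,\theta)$ such that $b^Tb_0=1$, $\|b-b_0\|\le2\epsilon$, and the block of $\theta$ belonging to each interval has norm at most $L(4L/J)^{1/2}$. Projection onto $\Theta$ is explicit, and $|B(u)^T\theta|\le dL$ on $\Theta$. With $u=X_{i1}^Tb$, put
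$$
R_i(b,\theta)=I(|u|\le2L)\,\psi_\tau\{Y_{i1}-B(u)^T\theta\}\begin{pmatrix}h_0'(u)X_{i1}\\ B(u)\end{pmatrix}.
\tag{2}
$$

### 2.3 Computational algorithm

The tuning constants $\epsilon,\gamma,\epsilon_1,\delta,K,T$ are chosen in the Appendix and do not depend on $n$ or $p$. Fix a finite set $\mathcal G_0\subset\mathcal G$ that approximates every member of $\mathcal G$ within $\epsilon_1$ on $[-1/\epsilon_1,1/\epsilon_1]$.

*Step 0* Form $T+1$ disjoint groups of $n_0=\lfloor n/(T+1)\rfloor$ subjects. If $n_0=0$, return any unit vector and $\hat g=0$. Let $\mathcal W_1$ consist of one unit vector.

*Step 1* For $t=1,\dots,T-1$ and each $w\in\mathcal W_t$, set $b=w/\|w\|$ and compute $\hat M(b)$ from group $t$. Restrict this quadratic form to $b^\perp$ and take its leading $\min(K,p-1)$ orthonormal eigenvectors $v_l$. Put all vectors $w\pm v_l$ into $\mathcal W_{t+1}$. Let $\mathcal B$ contain the normalized members of $\mathcal W_1,\dots,\mathcal W_T$.

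*Step 2* Using group $T$, let $(b_0,h_0)$ minimize $\sum_i\rho_\tau\{Y_{i1}-h(X_{i1}^Tb)\}$ over $(b,h)\in\mathcal B\times\mathcal G_0$.

*Step 3* Start from $(b,\theta)=(b_0,0)$ and pass once through group $T+1$. At its $t$th subject, subtract $\gamma/(t+1)$ times (2) and project onto $\Theta$. Call the result $(\hat b,\hat\theta)$.

*Step 4* Return $\hat\beta=\hat b/\|\hat b\|$ and $\hat g(u)=B(\|\hat b\|u)^T\hat\theta$.

### 2.4 Risk bounds

The pairs $(\beta,g)$ and $(-\beta,g(-\,\cdot))$ define the same model, so we use the loss
$$
\mathcal L=\min_{\varsigma=\pm1}\left[\|\hat\beta-\varsigma\beta\|^2+\int_{-L}^{L}\{\hat g(u)-g(\varsigma u)\}^2du\right].
$$

**Theorem 1** *Let $m\ge4$ and assume (C1)–(C4). There are tuning constants and a constant $C$, depending only on $(L,\lambda,d,\tau)$, such that for all $n\ge1$ and $p\ge2$,*
$$
\sup_{\mathcal P(L,\lambda)}E\,\mathcal L\le C\left(\frac pn+n^{-2d/(2d+1)}\right).
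\tag{3}
$$
*The algorithm uses at most $C(np^2+p^3)$ arithmetic operations, counting an eigendecomposition as $O(p^3)$.*

**Theorem 2** *Fix $m\ge1$.*

*(i) If $L\ge L_0(d,\tau)$ and $\lambda\le\lambda_0(L)$, every estimator has maximal risk over $\mathcal P(L,\lambda)$ at least $c\min\{1,\ p/n+n^{-2d/(2d+1)}\}$, with $c>0$ free of $n$ and $p$.*

*(ii) If Step 1 is replaced by taking $\mathcal B$ to be a minimal $\epsilon_1$-net of the sphere, then (3) holds using only the first visits. This search takes time exponential in $p$.*

*Remark 1* The constants are large and have not been optimized, and we make no claim about numerical performance. The rate is joint: for $p<n^{1/(2d+1)}$, we do not prove the rate $p/n$ for $\beta$ alone. Condition (C4) excludes discrete and time-invariant covariates.

## 3 A lower bound for three visits

We use the statistical query model of Feldman et al. (2017). A *query* is a function $\chi$ of one subject's complete record, with values in $[0,1]$. An *oracle of size $N$* returns $\mu=E\chi$ up to an error $\max[1/N,\{\mu(1-\mu)/N\}^{1/2}]$. This is the accuracy of an average over $N$ subjects. Lower bounds in this model cover procedures that rely only on the accuracy of such averages. They are not lower bounds for all polynomial-time algorithms.

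Consider models $\mathbb P_\beta$ indexed by the unit sphere in $\mathbb R^p$, with a common link. We call this family *$k$-hard* if, for all large $p$, there are oracles of size $p^k$ with the following property. When $\beta$ is uniform on the sphere, every adaptive, possibly randomized, algorithm making at most $\exp(\sqrt p/8)$ queries returns a unit vector $\hat\beta$ with
$$
\Pr\left(|\hat\beta^T\beta|>p^{-1/4}\right)\le4\exp(-\sqrt p/8).
$$
The algorithm may know everything about the model except $\beta$.

**Theorem 3** *For every positive integer $k$ there are $L$ and $\lambda$, depending on $(k,d,\tau)$ but not on $p$, and a family of models that lies in $\mathcal P(L,\lambda)$ for every $m$ and is $k$-hard for $m=3$. In this family the responses are conditionally independent. For a fixed $\sigma>0$, each $P_i$ has a density between $1/2$ and $3/2$ times that of some $N(A_i,\sigma^2I_p)$.*

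By Theorem 1, order $p$ subjects suffice for the same family once the covariates are recorded a fourth time. The fourth response is not needed.

*Remark 2* The separation also holds within the query model. Truncate each entry of the random matrix in (1) at $C\log p$ and query it with an oracle of size $p^3$. The entrywise error is $O(p^{-3/2}\log p)$, so the error in operator norm tends to zero. The proofs of Lemmas 2 and 3 then show that, with four visits and large $p$, $O(p^2)$ queries give $|b_0^T\beta|\ge7/8$. The exponent 3 does not depend on $(L,\lambda)$.

## 4 Estimating equations that are linear in the scores

Write $X_i$ for the $m\times p$ covariate matrix of subject $i$. Call a query *additive* if it has the form $\sum_j\chi_j(X_i,Y_{ij})$. Each term may involve the covariates of all visits, but only one response. At given values of the regression and covariance parameters, each coordinate of a quantile GEE is additive, whatever the working covariance. This includes equations (4), (8) and (9) of Lv and Guo (2019).

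**Theorem 4** *For all positive integers $k$ and $m$ there are $L$ and $\lambda$, not depending on $p$, for which each of the following exists.*

*(i) A family in $\mathcal P(L,\lambda)$ that is $k$-hard for algorithms making only additive queries.*

*(ii) A $k$-hard family satisfying (C1), (C2) and (C4).*

*(iii) A $k$-hard family with a nonconstant link satisfying (C1)–(C3) and (C4)(a).*

Part (i) shows that a query algorithm must combine at least two responses nonlinearly. Parts (ii) and (iii) show that neither nonnegative dependence nor the interval condition can simply be removed.

## Appendix

Throughout, $L\ge1$, $0<\lambda\le1$, $p\ge2$, and $d\ge2$ is an integer. Constants $c,C>0$ do not depend on $n$ or $p$. Put $\ell=1/(4L^2)$.

**(C1)** Given a random law $P_i$, the vectors $X_{i1},\dots,X_{im}$ are independent with law $P_i$, whose covariance satisfies $\Sigma_i\preceq LI_p$. Unconditionally, $E\exp\{(v^TX_{ij})^2/L\}\le2$ for every unit $v$. For orthonormal $v_1,v_2$, the unconditional law of $(v_1^TX_{ij},v_2^TX_{ij})$ is at least $\lambda$ times Lebesgue measure on the disc of radius $3L$ about zero.

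**(C2)** The link lies in $\mathcal G=\{h\in C^d(\mathbb R):|h^{(r)}|\le L,\ 0\le r\le d\}$. Given $(P_i,X_i)$, the response $Y_{ij}$ has distribution function $F(\cdot\mid X_{ij},P_i)$. This function is $L$-Lipschitz, and for all $x$ and $t$,
$$
F\{g(x^T\beta)\mid x,P_i\}=\tau,\qquad |F\{g(x^T\beta)+t\mid x,P_i\}-\tau|\ge\min(|t|,1)/L .
$$

**(C3)** Given $(P_i,X_i)$, the covariance of $\psi_\tau(Y_{i1}-s)$ and $\psi_\tau(Y_{i2}-s)$ is a function $c_s(X_{i1},X_{i2};P_i)$. For all $s$ and all $w\in L^1(P_i)$,
$$
\iint c_s(x,x';P_i)\,w(x)w(x')\,P_i(dx)P_i(dx')\ge0 .
$$

**(C4)** With probability at least $\lambda$, the law $P_i$ has both of the following properties.

(a) $\Sigma_i\succeq\lambda I_p$. For $X\sim P_i$, the standardized vector $\tilde X=\Sigma_i^{-1/2}(X-EX)$ satisfies $E(v^T\tilde X)^4\le L$ for every unit $v$, and its two-dimensional orthogonal projections have densities bounded by $L$.

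(b) There is an interval $U\subset[-L,L]$, possibly depending on $P_i$, with $|g'|\ge1/L$ on $U$ and $P_i(X^T\beta\notin U)\le(10L)^{-14}$.

Condition (C3) holds whenever $Y_{ij}=G(X_{ij},W_i,\xi_{ij})$, where the subject effect $W_i$ is independent of $X_i$ given $P_i$ and the $\xi_{ij}$ are identically distributed independent noises. Indeed, $c_s$ is then the covariance over $W_i$ of two conditional probabilities. This covers random intercepts, random slopes and Gaussian copulas with nonnegative correlation.

The bounds on $\tilde X$ in (C4)(a) hold with a universal constant for every log-concave law (Lovász and Vempala 2007). For Gaussian $P_i$, (C4)(b) asks that $U$ extend $C\{\log(10L)\}^{1/2}$ standard deviations on each side of the subject's mean index.

**Lemma 1** *Assume (C1)–(C4). Let $0<\epsilon_1\le1$ and $\delta=10^{-5}L^{-5}\lambda\epsilon_1^2$. Then $\|M(b)\|_F\le8L^2$ for every unit $b$. There is $c_1=c_1(L,\lambda,\epsilon_1)>0$ such that, if $\beta=b\cos\alpha+e\sin\alpha$ with a unit $e\perp b$ and $\sin\alpha\ge\epsilon_1$, then*
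$$
e^TM(b)e\ge c_1 .
\tag{4}
$$

*Proof* Given $P_i$, the two differences in (1) are independent and centered, with covariance $2\Sigma_i$. Hence, for $\|H\|_F=1$,
$$
E\{(X_{i1}-X_{i3})^TH(X_{i2}-X_{i4})\}^2=4E\,\mathrm{tr}(H\Sigma_iH^T\Sigma_i)\le4L^2 .
$$
Since $|\kappa_i|\le4L$, the Frobenius bound follows.

Write $q_s(x)=F(s\mid x,P_i)-\tau$. The conditional mean of $\kappa_i$ is $\int\{q_s(X_{i1})q_s(X_{i2})+c_s(X_{i1},X_{i2};P_i)\}ds$. For a slab $S$ of positive probability, put
$$
w_S(x)=I(x\in S)\,e^T\{x-E_{P_i}(X\mid S)\}.
$$
Integrating out $X_{i3}$ and $X_{i4}$ turns the covariate factor in $e^TM(b)e$ into $\sum_SP_i(S)^2w_S(X_{i1})w_S(X_{i2})$. By (C3), the term containing $c_s$ is nonnegative. Thus
$$
e^TM(b)e\ge E\int_{-L-1}^{L+1}\sum_SP_i(S)^4\,\mathrm{Cov}_{P_i}\{q_s(X),e^TX\mid S\}^2\,ds .
\tag{5}
$$
It suffices to bound the integral below for a fixed law $P=P_i$ satisfying (C4)(a) and (b). In the rest of the proof, expectations are under $P$. After reflecting $(\beta,g)$ if necessary, $g'>0$ on $U$.

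*The index within a slab.* Let $Z=X^T\beta$, let $\bar Z$ be its conditional mean given the slab of $X$, and put $\xi=Z-\bar Z$. Write $Z-EZ=r_1V_1+r_2V_2$, where $(V_1,V_2)$ is an orthogonal projection of $\tilde X$ and $V_1$ is the standardized version of $b^TX$. Then $|r_1|\le\sqrt L$ and
$$
r_2=\min_t\|\Sigma_i^{1/2}(\beta-tb)\|\ge\sqrt\lambda\,\epsilon_1 .
$$
Within a slab, $V_1$ varies by at most $\delta/\sqrt\lambda\le1$, and $r_1V_1$ varies by at most $r_2$. Consequently $(E\xi^4)^{1/4}\le3L^{1/4}r_2$.

Let $U_r$ be the closed $r$-neighborhood of $U$. The median of $Z$ lies in $U$, so $E\,\mathrm{dist}(Z,U)^2\le4L$. By the Jensen, Markov and Cauchy–Schwarz inequalities,
$$
P(\bar Z\notin U_\ell)\le E\,\mathrm{dist}(Z,U)/\ell\le8L^{5/2}(10L)^{-7}\le1/4 .
$$
Let $\mathcal A$ be the union of the slabs that meet $\{|V_1|\le2\}$ and on which $\bar Z\in U_\ell$. Then $P(\mathcal A)\ge1/2$ and $\mathcal A\subset\{|V_1|\le3\}$, and $\mathcal A$ consists of at most $N_0=6\sqrt L/\delta$ slabs.

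The variable $\xi-r_2V_2$ is a function of $V_1$. The density bound therefore gives
$$
P\{|V_1|\le3,\ |\xi|\le r_2/(48L)\}\le L\cdot6\cdot\frac{2}{48L}=\frac14 .
$$
Hence $E(\xi^2I_{\mathcal A})\ge r_2^2/(96L)^2$.

*The quantile restriction.* On $U_{2\ell}$ we have $g'\ge1/(2L)$. Suppose $X\in\mathcal A$. If $Z\in U_{2\ell}$, then $|\xi|\le3L$, and (C2) gives $-q_{g(\bar Z)}(X)\,\xi\ge\xi^2/(3L^2)$. Otherwise $|\xi|\ge\ell$, and the same quantity is at least $-|\xi|\ge-4L^2\xi^2$. In both cases it is at least $\xi^2/(3L^2)-5L^2\xi^2I(Z\notin U)$. By the Cauchy–Schwarz inequality,
$$
E\{-q_{g(\bar Z)}(X)\,\xi\,I_{\mathcal A}\}\ge r_2^2\left\{\frac{1}{27648L^4}-45L^{5/2}(10L)^{-7}\right\}\ge\frac{3r_2^2}{10^5L^4}\ge3L\delta .
\tag{6}
$$

*From $\beta$ to $e$.* For $S\subset\mathcal A$ and $|t|\le\delta/L$, put
$$
\Gamma_S(t)=\left|\mathrm{Cov}\{q_{g(\bar Z_S)+t}(X),e^TX\mid S\}\right|,
$$
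where $\bar Z_S$ is the value of $\bar Z$ on $S$. Moving the threshold by $t$ changes $q$ by at most $\delta$. Also $e^TX\sin\alpha=Z-b^TX\cos\alpha$, and $b^TX$ varies by at most $\delta$ on $S$. So (6) yields
$$
\sum_{S\subset\mathcal A}P(S)\Gamma_S(t)\ge3L\delta-\delta E|\xi|-\delta\ge\delta .
$$
Some slab therefore has $P(S)\Gamma_S(t)\ge\delta/N_0$. Since $P(S)\Gamma_S(t)^2\le\mathrm{Var}(e^TX)\le L$, this slab has $P(S)\ge(\delta/N_0)^2/L$. It follows that
$$
\sum_{S\subset\mathcal A}P(S)^4\Gamma_S(t)^2\ge(\delta/N_0)^6/L^2 .
$$
Integrate over $|t|\le\delta/L$, substituting $s=g(\bar Z_S)+t$ in each term. By (5) and (C4), inequality (4) holds with $c_1=2\lambda\delta(\delta/N_0)^6/L^3$. □

**Lemma 2** *In the setting of Lemma 1, there are $K$ and $T$, depending only on $(L,\lambda,\epsilon_1)$, such that with probability at least $1-2T\,9^pe^{-cn_0}$ the list $\mathcal B$ contains a vector whose angle with $\beta$ has sine at most $\epsilon_1$.*

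*Proof* For fixed unit $b$ and $v$, the quantity $v^T\hat M(b)v$ is an average of independent variables with bounded subexponential norm. Bernstein's inequality and a $1/4$-net of the sphere (Vershynin 2018, Sects. 2.8 and 4.4) give
$$
\Pr\{\|\hat M(b)-M(b)\|>c_1/8\}\le2\cdot9^pe^{-cn_0},
\tag{7}
$$
where $\|\cdot\|$ is the operator norm.

Take $K=\lceil(64L^2/c_1)^2\rceil$. Suppose the event in (7) does not occur and $\sin\alpha\ge\epsilon_1$. By the Frobenius bound and Weyl's inequality, the eigenvalues of $\hat M(b)$ on $b^\perp$ are at most $9L^2$, and those after the $K$th are at most $c_1/4$. Thus
$$
7c_1/8\le e^T\hat M(b)e\le9L^2\sum_l(v_l^Te)^2+c_1/4 .
$$
Since $v_l^T\beta=v_l^Te\sin\alpha$, some $l$ satisfies $|v_l^T\beta|\ge c_2:=\epsilon_1(c_1/K)^{1/2}/(4L)$.

Choose $T$ with $c_2(T-1)-1>\sqrt T$. Follow the path $w_t\in\mathcal W_t$ that always takes the successor with the largest inner product with $\beta$. The vector $w_t$ is independent of group $t$, so (7) applies at each level. Each increment is a unit vector orthogonal to $w_t$, so $\|w_T\|=\sqrt T$.

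If none of the exceptional events occurred and every sine along the path exceeded $\epsilon_1$, then $w_T^T\beta\ge c_2(T-1)-1>\|w_T\|$. This is impossible. □

**Lemma 3** *Assume (C1), (C2) and (C4). Suppose $\mathcal B$ is fixed and contains a vector whose angle with $\beta$ has sine at most $\epsilon_1$. With probability at least $1-2|\mathcal B||\mathcal G_0|\exp(-c\epsilon_1^4n_0)$, and after reflecting $(\beta,g)$ if necessary,*
$$
\|b_0-\beta\|+\sup_{|u|\le2L}|h_0'(u)-g'(u)|\le C\epsilon_1^{2/5}.
\tag{8}
$$
*Here $c$ and $C$ do not depend on $\epsilon_1$.*

*Proof* Put $\Delta=h(X^Tb)-g(X^T\beta)$, so that $|\Delta|\le2L$. The excess check loss is bounded by $2L$ in absolute value. Its conditional mean is
$$
\int_0^\Delta\left[F\{g(X^T\beta)+t\mid X,P_i\}-\tau\right]dt\in[c\Delta^2,\ C\Delta^2].
$$
By (C1) and the choice of $\mathcal G_0$, some candidate has $E\Delta^2\le C\epsilon_1^2$. By Hoeffding's inequality, with the stated probability every empirical excess loss is within $\epsilon_1^2$ of its mean. The selected pair then also has $E\Delta^2\le C\epsilon_1^2$.

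Reflect so that $\beta=b_0\cos\alpha+e\sin\alpha$ with $0\le\alpha\le\pi/2$. By (C4) there is $u_0\in[-L,L]$ such that
$$
|g'|\ge1/(2L)\quad\text{on }[u_0-2\ell,\ u_0+2\ell].
\tag{9}
$$
In the plane of $b_0$ and $e$, consider the square with center $u_0\beta$, half-side $\ell$ and sides parallel to these vectors. It lies in the disc of (C1). Along each segment parallel to $e$, the term $h_0(x^Tb_0)$ is constant, while $g(x^T\beta)$ has slope at least $\sin\alpha/(2L)$ in absolute value. Hence $E\Delta^2\ge c\sin^2\alpha$, and $\|b_0-\beta\|\le C\epsilon_1$.

It follows that $E(h_0-g)^2(X^Tb_0)\le C\epsilon_1^2$. By (C1), $\int_{-2L}^{2L}(h_0-g)^2\le C\epsilon_1^2$. Let $a$ be the supremum in (8). Since $|(h_0-g)''|\le2L$, we have $|(h_0-g)'|\ge a/2$ on a subinterval of length $a/(4L)$. The integral is therefore at least $ca^5$, which proves (8). □

**Lemma 4** *Assume (C1), (C2) and (C4). There are $\epsilon\in(0,1/2]$ and $\gamma>0$, depending only on $(L,\lambda,d,\tau)$, with the following property. If the left side of (8) is at most $\epsilon$, then conditionally on $(b_0,h_0)$,*
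$$
E\,\mathcal L\le C\{(p+J)/n_0+J^{-2d}\}.
$$

*Proof* Take $\epsilon\le1/(4L)$. The constants in (10) and (11) below do not depend on $\epsilon$.

Put $b^*=\beta/(\beta^Tb_0)$ and $h^*(u)=g(u/\|b^*\|)$, so that $h^*(x^Tb^*)=g(x^T\beta)$. Let $B^T\theta^*$ be the $L^2$ projection of $h^*$ on $[-2L,2L]$. Then $(b^*,\theta^*)\in\Theta$. On this interval, $|h^{*\prime}-h_0'|\le C\epsilon$. Also $|B^T\theta^*-h^*|\le CJ^{-d}$, because the projection reproduces polynomials of degree less than $d$ and has norm at most $d$ in the supremum norm.

Fix $(b,\theta)\in\Theta$. Write $a=b-b^*$, $u=X^Tb$, $\omega=I(|u|\le2L)$, and
$$
\Delta=B(u)^T\theta-g(X^T\beta),\qquad \Lambda=B(u)^T(\theta-\theta^*)+h_0'(u)X^Ta .
$$
Expand $h^*(u-X^Ta)$ to second order. Since $\|a\|\le4\epsilon$, (C1) gives
$$
E\,\omega(\Delta-\Lambda)^2\le CJ^{-2d}+C\epsilon^2\|a\|^2 .
\tag{10}
$$

Because $a\perp b_0$ and $\|b-b_0\|\le1$, the component of $a$ orthogonal to $b$ is $re$, with $e$ a unit vector and $r^2\ge\|a\|^2/2$. Then $\Lambda$ is a function of $u$ plus $rh_0'(u)X^Te$. The law of $(u,X^Te)$ is at least $\lambda/2$ times Lebesgue measure on $[-2L,2L]\times[-1,1]$. Integrating first over the second coordinate and using (9),
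$$
E\,\omega\Lambda^2\ge c\|a\|^2\int_{-2L}^{2L}h_0'(u)^2du\ge c\|a\|^2 .
$$
Moreover, $\|\theta-\theta^*\|^2\le CE\,\omega\{B(u)^T(\theta-\theta^*)\}^2\le CE\,\omega\Lambda^2+C\|a\|^2$. With $z=(a,\theta-\theta^*)$, these bounds give
$$
E\,\omega\Lambda^2\ge c\|z\|^2 .
\tag{11}
$$

Since $|\Delta|\le(d+1)L$, (C2) shows that the conditional mean of the score in (2) is $\bar f\Delta$ with $c\le\bar f\le L$. Use $2\Delta\Lambda\ge\Lambda^2-(\Delta-\Lambda)^2$ together with (10) and (11). For a sufficiently small constant $\epsilon$,
$$
E\,z^TR_i(b,\theta)=E\,\omega\bar f\Delta\Lambda\ge c_3\|z\|^2-CJ^{-2d}.
$$
In addition, $E\|R_i(b,\theta)\|^2\le C(p+J)$.

The rest is the standard stochastic approximation recursion (Nemirovski et al. 2009). Take $\gamma=1/c_3$ and let $D_t=E\|z\|^2$ before the $t$th update. Projection is nonexpansive, so
$$
D_{t+1}\le\frac{t-1}{t+1}D_t+\frac{CJ^{-2d}}{t+1}+\frac{C(p+J)}{(t+1)^2}.
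$$
Multiplying by $t(t+1)$ and summing gives $D_{n_0+1}\le C\{J^{-2d}+(p+J)/n_0\}$.

Finally, $1\le\|\hat b\|\le2$ and $\|\hat\beta-\beta\|\le\|\hat b-b^*\|$. For $|u|\le L$,
$$
|\hat g(u)-g(u)|\le|B^T\hat\theta-h^*|(\|\hat b\|u)+L^2\|\hat b-b^*\| .
$$
The lemma follows. □

The next lemma is a version of the correlation bound of Feldman et al. (2017) and Diakonikolas et al. (2017).

**Lemma 5** *Under $\mathbb P_0$, let the $m\times p$ matrix $X$ have independent $N(0,\Omega)$ columns, with $\Omega$ nonsingular, and let $Y$ be independent of $X$. Suppose $d\mathbb P_\beta/d\mathbb P_0=H(X\beta,Y)$, where $H$ does not depend on $p$ and $0<c\le H\le C$. Suppose that, for every $y$, the function $H(\cdot,y)-1$ is orthogonal under $N(0,\Omega)$ to all polynomials of degree at most $4k$. Then $\{\mathbb P_\beta\}$ is $k$-hard.*

*Proof* Write $H_\beta=H(X\beta,Y)$. We have $\mathrm{Cov}(X\beta,X\beta')=(\beta^T\beta')\Omega$. After standardizing, expansion in Hermite polynomials gives
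$$
|E_0(H_\beta-1)(H_{\beta'}-1)|\le C_1|\beta^T\beta'|^{4k+1}.
$$
For the uniform measure $\pi$ on the sphere and any unit $v$, the spherical cap bound gives $\pi(|v^T\beta|>p^{-1/4})\le2e^{-\sqrt p/2}$.

Fix a query $\chi$, with means $\mu_\beta$ and $\mu_0$. Put
$$
t=\{2C_1p^{-k-1/4}\mu_0(1-\mu_0)\}^{1/2},\qquad \mathcal S=\{\beta:\mu_\beta-\mu_0>t\}.
$$
Suppose $\pi(\mathcal S)\ge e^{-\sqrt p/4}$. Average the identity $\mu_\beta-\mu_0=E_0(\chi-\mu_0)(H_\beta-1)$ over $\mathcal S$ and apply the Cauchy–Schwarz inequality. Since $\mathrm{Var}_0\chi\le\mu_0(1-\mu_0)$, we obtain
$$
t^2<\mu_0(1-\mu_0)\,C_1\left(p^{-k-1/4}+2e^{-\sqrt p/4}\right).
$$
This is false for large $p$. The same argument applies to $1-\chi$. Hence $|\mu_\beta-\mu_0|\le t$ outside a set of measure $2e^{-\sqrt p/4}$. Since $\mu_\beta(1-\mu_\beta)\ge c^2\mu_0(1-\mu_0)$, the value $\mu_0$ is then a valid answer at size $p^k$, for large $p$.

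Let the oracle answer $\mu_0$ whenever this is valid, and $\mu_\beta$ otherwise. Fix the algorithm's random seed and run it on the answers $\mu_0$. The queries and output of this run do not depend on $\beta$. The actual run agrees with it outside a set of $\beta$ of measure $2e^{-\sqrt p/8}$. Applying the cap bound to the output completes the proof. □

The following lemma is where the number three enters.

**Lemma 6** *Let finitely many points $x_a$, each with first coordinate 1, span $\mathbb R^N$, and let $\nu_a>0$ sum to one. Let $\mathcal U$ be a neighborhood of these points in the hyperplane of vectors with first coordinate 1. Then $\mathsf T_0=\sum_a\nu_ax_a^{\otimes3}$ is an interior point of $\mathrm{conv}\{x^{\otimes3}:x\in\mathcal U\}$, relative to the symmetric tensors whose $(1,1,1)$ entry is 1.*

*Proof* Otherwise a supporting hyperplane gives a nonzero symmetric trilinear form $\Phi$ with $\Phi(x,x,x)\ge0$ on $\mathcal U$ and $\sum_a\nu_a\Phi(x_a,x_a,x_a)=0$. Here the constant term has been absorbed into the cube of the first coordinate.

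The cubic form vanishes at every $x_a$. By homogeneity it is nonnegative on a neighborhood of $x_a$ in $\mathbb R^N$. The conditions for a local minimum give
$$
\Phi(x_a,x_a,\cdot)=0,\qquad \Phi(x_a,\cdot,\cdot)\succeq0 .
$$
The first condition, applied at $x_{a'}$, shows that $\Phi(x_a,x_{a'},x_{a'})=0$. The second then forces $\Phi(x_a,x_{a'},\cdot)=0$. Since the points span $\mathbb R^N$, we get $\Phi=0$, a contradiction. □

**Proof of Theorem 1** Choose $\epsilon$ and $\gamma$ by Lemma 4. Choose $\epsilon_1$ so that the right side of (8) is at most $\epsilon$. Then choose $\delta,K,T$ by Lemmas 1 and 2. The sizes of $\mathcal B$ and $\mathcal G_0$ are bounded by constants.

For $n\ge C_0p$ with $C_0$ large, Lemmas 2 and 3 show that the hypothesis of Lemma 4 holds with probability at least $1-Ce^{-cn}$. The loss is always bounded by a constant, so Lemma 4 gives (3). For $n<C_0p$, (3) follows from that constant bound alone.

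Step 1 computes and diagonalizes a bounded number of matrices, at cost $O(np^2+p^3)$. Steps 2–4 cost $O(np)$. □

**Proof of Theorem 2** (i) Take $P_i=N(A_i,\sigma^2I_p)$ with $A_i\sim N(0,I_p)$, and independent normal errors with variance one and $\tau$th quantile zero. Let $\phi$ be a nonzero smooth function supported in $[0,1]$. For signs $\omega_r$ and $\omega_r'$, put
$$
\beta=\left(\{1-(p-1)t^2\}^{1/2},\ t\omega_1,\dots,t\omega_{p-1}\right)^T,\qquad
g(u)=\sin u+cJ^{-d}\sum_{r=0}^{J-1}\omega_r'\,\phi(Ju-r),
$$
where $t^2=\min(1/n,1/p)/2$. For small $c$ we have $g'\ge1/4$ on $[-1,1]$. These models lie in $\mathcal P(L,\lambda)$ when $L$ is large and then $\sigma$ and $\lambda$ are small.

Without increasing the loss, we may clip and reflect an estimator so that $\|\hat\beta\|\le1$, $|\hat g|\le L$ and $\hat\beta_1\ge0$. The term of $\mathcal L$ with $\varsigma=-1$ is then at least $1/2$, and the term with $\varsigma=1$ is bounded. So $\mathcal L$ is at least a constant times the latter.

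Two models that differ in one sign have Kullback–Leibler divergence at most $Cnm(t^2+J^{-2d-1})\le Cm$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives risk at least $c\{(p-1)t^2+J^{-2d}\}$, as required.

(ii) The net has at most $(3/\epsilon_1)^p$ points. For $n\ge C_0p$, the failure probability in Lemma 3 is again at most $Ce^{-cn}$. Lemmas 3 and 4 use only the first visits, so the proof of Theorem 1 applies. □

**Proof of Theorem 3** Put $D=4k$. Given a smooth $\varphi$ with $|\varphi|\le1/2$, let the responses be conditionally independent with density
$$
f(y\mid z)=1+\varphi(z)(1-2y),\qquad 0\le y\le1,\quad z=x^T\beta .
\tag{12}
$$
The $\tau$th quantile is $g(z)=G_\tau\{\varphi(z)\}$, where $G_\tau(v)$ solves $y+vy(1-y)=\tau$. On $[-1/2,1/2]$, the function $G_\tau$ is smooth, has negative derivative, and takes values in a compact subset of $(0,1)$. Condition (C3) holds with $c_s=0$.

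*The link.* Let $\nu_+$ and $\nu_-$ be the Gauss–Hermite probability measures with $2D$ and $2D+1$ nodes. Both match the moments of $N(0,1)$ up to order $4D-1\ge3D$. Their nodes are disjoint, because consecutive Hermite polynomials have no common zero.

Choose $\omega>0$ so that $\sin(\omega z)$ separates the nodes. By Hermite interpolation, there is a polynomial $\Pi$ such that $\Pi\{\sin(\omega z)\}$ equals $\pm1$ at the nodes of $\nu_\pm$ and its first $D$ derivatives vanish there. Put $\bar\varphi(z)=\eta\,\Pi\{\sin(\omega z)\}$, a trigonometric polynomial.

For $0<\sigma\le1$, define $\varphi$ by multiplying the component of $\bar\varphi$ at each frequency $\upsilon$ by $e^{\upsilon^2\sigma^2/2}$. The convolution of $\varphi$ with $N(0,\sigma^2)$ is then $\bar\varphi$. Fix $\eta\in(0,1/2]$ so that $|\varphi|\le1/2$ for all such $\sigma$.

Let $Q_a=N(a,\sigma^2)$, and let $He_r$ denote the probabilists' Hermite polynomials. We have $\bar\varphi^{(r)}(a)=\sigma^{-r}\int\varphi(z)He_r\{(z-a)/\sigma\}\,Q_a(dz)$. So at each node $a$ of $\nu_\pm$,
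$$
\int z^r\varphi(z)\,Q_a(dz)=\pm\eta\int z^r\,Q_a(dz),\qquad 0\le r\le D .
\tag{13}
$$

*The subject laws.* For a law $Q$ on $\mathbb R$, let $\mathbf x(Q)\in\mathbb R^{2D+2}$ list the integrals of $1,z,\dots,z^D$ and of $\varphi,z\varphi,\dots,z^D\varphi$. Each quadrature rule has more than $D$ nodes. By (13) and the Vandermonde determinant, the vectors $x_a=\mathbf x(Q_a)$ at the nodes span $\mathbb R^{2D+2}$.

Let $\mathcal Q$ consist of the laws $Q$ with $1/2\le dQ/dQ_a\le3/2$ for some node $a$. The $2D+2$ functions listed above are linearly independent, because a nonconstant periodic function is not rational. Their integrals against $w\,dQ_a$, with $w$ bounded, therefore fill $\mathbb R^{2D+2}$. Hence $\mathbf x(\mathcal Q)$ is a neighborhood of every $x_a$ in the hyperplane with first coordinate 1.

Apply Lemma 6 with the weights $\nu=(\nu_++\nu_-)/2$, and put $\mathsf T_1=E\,\mathbf x(Q_A)^{\otimes3}$ with $A\sim N(0,1)$. For small $\zeta>0$, the tensor $(\mathsf T_0-\zeta\mathsf T_1)/(1-\zeta)$ is a finite convex combination of tensors $\mathbf x(Q)^{\otimes3}$ with $Q\in\mathcal Q$. Define a random law $Q$ as follows. With probability $\zeta$ take $Q=Q_A$ with $A\sim N(0,1)$, and otherwise draw $Q$ from this finite combination. Then
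$$
E\,\mathbf x(Q)^{\otimes3}=\mathsf T_0 .
\tag{14}
$$
For each subject, draw such a $Q$ and, independently, $A_i^\perp\sim N(0,I_p-\beta\beta^T)$. Let $P_i$ be the law of $Z\beta+A_i^\perp+\sigma V$, where $Z\sim Q$ and $V\sim N(0,I_p-\beta\beta^T)$ are independent. Together with (12), this defines $\mathbb P_\beta$ for every $m$.

*The conditions.* As $\sigma\to0$, $\varphi$ and its derivatives converge uniformly to those of the nonconstant function $\bar\varphi$. So one value $L\ge3$ works for all small $\sigma$ and all mixing weights: (C2) and the moment bounds in (C1) hold, and $|g'|\ge1/L$ on a fixed interval $U\subset[-L,L]$.

Now fix $\sigma$ so small that $Q_a(U^c)\le(10L)^{-14}$ for every $a$ in the middle third of $U$, and then fix $\zeta$. A fraction $\zeta$ of the subjects have $P_i=N(A_i,\sigma^2I_p)$ with $A_i\sim N(0,I_p)$. They supply the density bound in (C1) and condition (C4), with some $\lambda>0$ that does not depend on $p$.

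*Hardness.* Let $m=3$, $\Omega=\mathbf 1\mathbf 1^T+\sigma^2I_3$, $\mathsf N=N(0,\Omega)$ and $\mathsf M=E\,Q^{\otimes3}$. Under $\mathbb P_0$, give $Y$ the density
$$
f_0(y)=\frac12\sum_\pm\prod_{j=1}^3\{1\pm\eta(1-2y_j)\}.
$$
The components of $X$ orthogonal to $\beta$ have the same law under $\mathbb P_\beta$ and $\mathbb P_0$, and are independent of $(X\beta,Y)$ under both. The likelihood ratio is therefore $H(X\beta,Y)$, where
$$
H(z,y)=\frac{d\mathsf M}{d\mathsf N}(z)\,\frac{\prod_jf(y_j\mid z_j)}{f_0(y)} .
$$
We have $\mathsf M\ge\zeta\mathsf N$. By Bayes' formula, $dQ_a^{\otimes3}/d\mathsf N$ is a normal posterior density at $a$, with fixed variance, divided by the standard normal density at $a$. It is thus bounded in $z$. So $H$ is bounded above and away from zero.

For exponents $r_j\le D$, the integral $\int\prod_jz_j^{r_j}f(y_j\mid z_j)\,\mathsf M(dz)$ is a linear function of $E\,\mathbf x(Q)^{\otimes3}$. By (14), (13) and exactness of the quadratures, it equals
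$$
\frac12\sum_\pm\prod_j\{1\pm\eta(1-2y_j)\}\int\prod_j\left\{\int z^{r_j}Q_a(dz)\right\}\nu_\pm(da)=f_0(y)\int\prod_jz_j^{r_j}\,\mathsf N(dz).
$$
Thus $H(\cdot,y)-1$ is orthogonal to all polynomials of degree at most $D$, and Lemma 5 applies. □

*Remark 3* Lemma 6 fails for fourth powers. The squared covariance $\{\int z\varphi\,dQ-\int z\,dQ\int\varphi\,dQ\}^2$ is a nonnegative quartic in $\mathbf x(Q)$ that vanishes at every $x_a$. With four visits, subjects for which it is positive cannot be offset by other subjects. This is the quantity that (5) measures.

**Proof of Theorem 4** Put $\varphi_0(z)=\eta\,He_{4k+1}(\sqrt2z)\,e^{-z^2/2}$, with $\eta>0$ so small that $|\varphi_0|\le1/(2m)$. Under $N(0,1)$, this function is orthogonal to all polynomials of degree at most $4k$. In each part, let $Y$ be uniform on $[0,1]^m$ under $\mathbb P_0$.

(ii) Take $P_i=N(A_i,\sigma^2I_p)$ with $A_i\sim N(0,I_p)$, so that $\Omega=\mathbf 1\mathbf 1^T+\sigma^2I_m$. Put $\varphi(z)=\varphi_0(z/\sqrt{1+\sigma^2})$, and give the responses the joint conditional density
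$$
H(z,y)=1+\sum_{j=1}^m\varphi(z_j)(1-2y_j).
\tag{15}
$$
Its marginals are (12). Conditions (C1), (C2) and (C4) follow as in the proof of Theorem 3, by choosing $L$, then $\sigma$, then $\lambda$.

For $Z\sim N(0,\Omega)$, the conditional mean given $Z_j$ of a polynomial of degree at most $4k$ is a polynomial in $Z_j$ of degree at most $4k$. Hence $H-1$ has the orthogonality required by Lemma 5.

(i) Keep this design and replace (15) by the product of its marginals. The new family lies in $\mathcal P(L,\lambda)$. The law of each pair $(X_i,Y_{ij})$ is unchanged, and so is the mean of every additive query. The oracles of part (ii) therefore remain valid for additive queries.

(iii) Take $P_i=N(0,I_p)$, $\varphi=\varphi_0$ and conditionally independent responses. Then (C1)–(C3) and (C4)(a) hold, $\Omega=I_m$, and $H(z,y)=\prod_jf(y_j\mid z_j)$. Every term in the expansion of $H-1$ contains a factor $\varphi_0(z_j)$. By independence of the coordinates, each term is orthogonal to all polynomials of degree at most $4k$. Lemma 5 completes the proof. □
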